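\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Unsupervised Ensemble Pruning via Pairwise Screening\\ with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pruning an ensemble of $p$ binary classifiers without labels means deciding which of them depend directly on the unknown true classifier. Zhang and Cai posed this as recovering the neighborhood of a hidden node in an Ising model. Their guarantee assumes incoherence, eigenvalue and graph conditions, and its sample size is at least cubic in the number of experts. In this paper, we give a procedure whose sample size does not depend on the number of experts and which needs no incoherence or eigenvalue condition. Let $\lambda$ bound the degree times the coupling strength at the observed nodes, and let $\gamma_k$ be the product of the $k$ weakest expert couplings. On the graphs considered by Zhang and Cai, $e^{O(\lambda)}\gamma_2^{-2}\log p$ samples suffice for exact recovery in polynomial time. We then remove the graph conditions: for every graph with at least four experts, $e^{O(\lambda)}\gamma_4^{-2}\log p$ samples suffice, in polynomial time for fixed $\lambda$. Both rates are minimax optimal up to the factor $e^{O(\lambda)}$, and four experts cannot be replaced by three. We also show that the Kullback--Leibler projection formula behind the earlier guarantee is incorrect, and replace it by an exact variational identity.
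\end{abstract}

\section{Introduction}

In crowdsourcing and in phenotyping from health records, many classifiers are available while true labels are not. Often only some of the classifiers carry information of their own, and the others copy them or each other. A copy can be very accurate and still add nothing to the ensemble, so the informative classifiers cannot be found by ranking accuracies. They have to be found from the dependence structure of the votes.

Dawid and Skene \cite{DS} and Parisi et al.\ \cite{PSNK} treated classifiers that are independent given the truth, and Jaffe et al.\ \cite{JFNJK} allowed dependence through latent groups. Zhang and Cai \cite{ZC} modeled the ensemble and the true classifier jointly by an Ising model, and called a classifier an expert if it is adjacent to the hidden true classifier. They approximate the observed distribution by an Ising model with explicit couplings $\tilde\theta$ and apply the nodewise regression theory of Ravikumar et al.\ \cite{RWL}. Their Theorems 3.1--3.3 assert recovery of the experts from a sample of order
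\begin{equation}\label{eq:old}
\big(\tilde d_{\max}^{\,3}+\tilde d_{\max}\,\tilde\theta_{\min}^{-2}\big)\log p ,
\end{equation}
where $\tilde\theta_{\min}$ is the smallest nonzero $|\tilde\theta_{st}|$, and $\tilde d_{\max}\ge d_0-1$ when there are $d_0$ experts. The assertion requires incoherence and eigenvalue conditions, a degree gap at the hidden node, and the absence of edges between experts.

Other high-dimensional results do not settle this problem. Bach et al.\ \cite{BHRR} and Varma et al.\ \cite{VSHRR} learn the dependencies among sources that are all attached to the label. The latter reach a logarithmic sample size under effective rank and irrepresentability conditions. For latent Ising models, Anandkumar and Valluvan \cite{AV} assume correlation decay on locally tree-like graphs, and Bresler et al.\ \cite{BKMM} assume ferromagnetic couplings. Bresler and Buhai \cite{BB} and Goel et al.\ \cite{GKK} allow both signs in restricted Boltzmann machines. These last three papers recover Markov blankets of the observed distribution, with bounds at least exponential in the degree or total coupling of a hidden node, which here grows with $d_0$. More recently, Balasubramanian et al.\ \cite{BPK} studied Ising aggregation rules fitted by EM. Sood and Shah \cite{SS} learned mixtures with a shared interaction matrix, under a restriction on the label sequence that excludes i.i.d.\ labels.

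In this paper, we replace (\ref{eq:old}) by $e^{O(\lambda)}\tilde\theta_{\min}^{-2}\log p$, where $\lambda$ measures the interactions at an observed node and places no limit on $d_0$. We also recover the expert set on an arbitrary graph as soon as $d_0\ge4$, and we prove matching lower bounds for both results. The method builds on the interaction screening objective of Vuffray et al.\ \cite{VMLC}. We screen two nodes at once and estimate their coupling by comparing two \emph{minimum values}. The hidden node cancels exactly from this comparison unless both nodes are experts. Working with a pair of nodes to estimate one edge has precedents for fully observed models, such as \cite{YGK}.

The rest of the paper is arranged as follows. Section 2 sets up the model. Section 3 presents the pruning procedure and the main results. Section 4 estimates the voting weights, and Section 5 gives the lower bounds. All proofs are in the Appendix.

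\section{Problem formulation}

Let $f_0\in\{\pm1\}$ be the true label of a random instance and $f=(f_1,\dots,f_p)\in\{\pm1\}^p$ the predictions of $p\ge3$ classifiers. As in \cite{ZC},
\begin{equation}\label{eq:model}
P(f_0,f)\propto\exp\Big\{\theta_0f_0+\sum_{s=1}^p a_sf_0f_s+\sum_{1\le s<t\le p}J_{st}f_sf_t\Big\},
\end{equation}
where $J$ is symmetric with zero diagonal. Our $a_s$ and $J_{st}$ are their $\theta^*_{0s}$ and $\theta^*_{st}$. We observe $n$ independent copies of $f$ and write $\hE$ for the sample mean. The expert set is $\N_0=\{s:a_s\ne0\}$, of size $d_0$. The Bayes classifier $\sgn(\theta_0+\sum_sa_sf_s)$ involves only the experts. For $k\le d_0$, put
\[
\gamma_k=\min_{A\subseteq\N_0,\ |A|=k}\ \prod_{s\in A}|a_s| .
\]
In particular $\gamma_k\ge\alpha^k$ if all experts have $|a_s|\ge\alpha$.

Our standing assumption is the usual one for learning sparse Ising models, imposed on the observed nodes only.
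\begin{itemize}
\item[$(B)$] Each row of $J$ has at most $\Delta$ nonzero entries, and $|J_{st}|,|a_s|\le\beta$ for all $s,t$.
\end{itemize}
The bounds $\beta$ and $1\le\Delta\le p-1$ are known. We set $\lambda=\beta\Delta$ and enlarge $\beta$ if necessary so that $\lambda\ge1$. The signs, the intercept $\theta_0$ and the total coupling $\sum_s|a_s|$ of the hidden node are unrestricted. Some of our results use the following graph conditions of \cite{ZC}.
\begin{itemize}
\item[$(G1)$] Every observed node has degree at most $d_0-2$ in the graph of (\ref{eq:model}).
\item[$(G3)$] $J_{st}=0$ whenever $s,t\in\N_0$.
\end{itemize}
Their condition $(G2)$, that a non-expert reaches the hidden node only through experts, holds by the definition of $\N_0$. Note that $(G1)$ forces $d_0\ge3$.

Fix a failure probability $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, define
\[
n(\gamma)=e^{C\lambda}\,\gamma^{-2}\log(p/\delta).
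\]

\section{Pruning step}

\subsection{An exact substitute for the Ising model approximation}

Define
\begin{equation}\label{eq:tilde}
\tilde\theta_{st}=J_{st}+\frac12\log\frac{\cosh(a_s+a_t)}{\cosh(a_s-a_t)},\qquad \widetilde\N_s=\{t\neq s:\tilde\theta_{st}\ne0\}.
\end{equation}
Under $(G3)$ this is the matrix in Theorem 3.1 of \cite{ZC}, after a common factor $\cosh\theta_0$ is canceled. Its graph consists of the edges of $J$ and a clique on the experts.

\begin{rmk}
That theorem identifies $\tilde\theta$ with the Kullback--Leibler projection of the law of $f$ onto Ising models. This is not correct. Take $p=3$, $J=0$, $\theta_0=0$ and $a_1=a_2=a_3=a>0$. The law of $f$ is proportional to $\cosh(a(f_1+f_2+f_3))$. It is itself an Ising model, hence its own projection, and its couplings are
\begin{equation}\label{eq:three}
\tfrac14\log\frac{\cosh3a}{\cosh a}=\tfrac14\log(2\cosh2a-1)<\tfrac12\log\cosh2a=\tilde\theta_{st}.
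\end{equation}
We keep $\tilde\theta$ as a target of estimation, but none of our proofs relies on \cite{ZC}.
\end{rmk}

A different variational problem does have the intended support and signs. For $s\ne t$, let $x=(f_l)_{l\ne s,t}$ collect the other observed votes. For $\sigma=\pm1$, put
\[
F_{st}^\sigma(w)=\log\E\big[\mathbf 1\{f_sf_t=\sigma\}\,e^{-f_t\,w\cdot x}\big],\qquad w\in\mathbb R^{p-2}.
\]
These convex functions depend only on the observed distribution.

\begin{theorem}\label{thm:pop}
For any model (\ref{eq:model}), let $\theta^\circ_{st}=\frac12(\inf F^+_{st}-\inf F^-_{st})$. Then
\[
\sgn(\theta^\circ_{st}-J_{st})=\sgn(a_sa_t),
\]
where $\sgn0=0$. In particular, $\theta^\circ_{st}=J_{st}$ unless both $s$ and $t$ are experts.
\end{theorem}

\subsection{Neighborhood selection}

Two difficulties prevent a direct use of $\theta^\circ$. The minimizers may have large $\ell_1$ norm. Also, with many experts $f_0$ can be close to a linear function of $x$, which makes $\theta^\circ_{st}-J_{st}$ small. We therefore minimize over $\ell_1$ balls of several radii around a pilot estimate.

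Let $\widehat F^\sigma_{st}$ be $F^\sigma_{st}$ with $\hE$ in place of $\E$. For a matrix $W$ with rows $W_s$ and a radius $r\ge0$, define
\begin{equation}\label{eq:T}
T_{st}(W,r)=\frac12\Big\{\min_{\|v\|_1\le r}\widehat F^+_{st}(W_t+W_s+v)-\min_{\|v\|_1\le r}\widehat F^-_{st}(W_t-W_s+v)\Big\}.
\end{equation}
Whenever a row is paired with $x$, as here, its coordinates $s$ and $t$ are omitted. Let $\Pi$ keep the $\Delta$ entries of a row that are largest in magnitude, clip them to $[-\beta,\beta]$, and set the others to zero. The tuning parameters are
\[
\eps=e^{C_3\lambda}\sqrt{\frac{2\log(4p/\delta)}{n}},\qquad \tau=e^{C_1\lambda}\eps,\qquad D=4\lceil C_2\lambda\rceil,\qquad R=500\lambda,
\]
and the grid of radii is $\Rc=\{0\}\cup\{2^{-j}R:0\le j\le\lceil\log_2(R/\eps)\rceil\}$. The absolute constants $C_1,C_2,C_3$ and $C$ are chosen sufficiently large in this order.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
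\textbf{Algorithm 1: Pairwise screening}
\begin{enumerate}
\item Start from $W=0$.
\item Repeat $1+\lceil\log_2(\lambda/\eps)\rceil$ times: simultaneously for all $s$, set $W_s\leftarrow\Pi\big((T_{st}(W,R))_{t\ne s}\big)$.
\item Return $W$ and the sets $\widehat\N_s=\{t\neq s:\max_{r\in\Rc}|T_{st}(W,r)|>\tau\}$.
\end{enumerate}
\end{minipage}}
\medskip

Step 2 is in the spirit of iterative hard thresholding \cite{BD}. It suffices to compute each minimum in (\ref{eq:T}) to accuracy $\eps/2$. The second derivative of $\widehat F^\sigma_{st}$ in a direction $v$ is at most $\|v\|_1^2$, so $k$ Frank--Wolfe steps give error at most $8r^2/(k+2)$ \cite[Theorem 1]{Ja}. Algorithm 1 thus takes $O(np^3\lambda^2\eps^{-1}\log(2\lambda/\eps))$ arithmetic operations.

\subsection{Neighborhood selection correctness}

From now on $W$ is the output of Algorithm 1. The following lemma is a finite-sample form of Theorem \ref{thm:pop}, with a gap that does not shrink as $d_0$ grows.

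\begin{lemma}\label{lem:key}
Assume $(B)$, $d_0\ge2$ and $n\ge n(\gamma_2)$. With probability at least $1-\delta$, the following hold for all $s\ne t$.
\begin{itemize}
\item[(i)] If $\{s,t\}\not\subseteq\N_0$, then $|T_{st}(W,r)-J_{st}|\le\tau/2$ for every $r\in\Rc$.
\item[(ii)] If $\{s,t\}\subseteq\N_0$, then for some $r\in\Rc$,
\[
\sgn(a_sa_t)\,\big(T_{st}(W,r)-J_{st}\big)\ge e^{-C_0\lambda}|a_sa_t|\ge2\tau,
\]
where $C_0$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:nbhd}
Assume $(B)$, $(G3)$ and $d_0\ge2$. If $n\ge n(\tilde\theta_{\min})$, then with probability at least $1-\delta$ we have $\widehat\N_s=\widetilde\N_s$ for every $s$.
\end{theorem}

This is the neighborhood recovery asserted in Theorem 3.2 of \cite{ZC}, with both powers of $\tilde d_{\max}$ removed from (\ref{eq:old}) and no condition on a Fisher information matrix. Signs are recovered in Section 4.

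\subsection{Reconstruction of $\N_0$}

To find the experts we need no lower bound on the nonzero entries of $J$. The rule in part (a) below is the degree-ranking rule of \cite{ZC} without its preliminary search for knots.

\begin{theorem}\label{thm:rec}
Assume $(B)$, $d_0\ge 2$ and $n\ge n(\gamma_2)$. With probability at least $1-\delta$, the following hold.
\begin{itemize}
\item[(a)] Under $(G1)$ and $(G3)$, we have $\N_0=\{s:|\widehat\N_s|\ge\hat d-1\}$, where $\hat d$ is the largest $k$ such that at least $k$ nodes have $|\widehat\N_s|\ge k-1$.
\item[(b)] On any graph with $d_0\ge2\Delta+2$, we have $\N_0=\{s:|\widehat\N_s|>\Delta\}$.
\end{itemize}
\end{theorem}

On a general graph, degrees do not identify the experts. Non-experts can form a larger clique, and edges between experts can cancel every pairwise trace of the hidden node. We then test whether each node behaves as it would in a fully observed Ising model. Write $f_A=\prod_{l\in A}f_l$ and
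\[
\Omega_{st}=\exp\{-W_{st}f_sf_t-f_sW_s\cdot x-f_tW_t\cdot x\}.
\]
Call $s$ \emph{flagged} if one of the following holds for some $t\ne s$, where $A$ ranges over subsets of $\{1,\dots,p\}\setminus\{s,t\}$ of size at most $D$:
\begin{itemize}
\item[$(T1)$] $|T_{st}(W,r)-W_{st}|>\tau$ for some $r\in\Rc$;
\item[$(T2)$] $|\hE[f_sf_A\Omega_{st}]|>\Delta\tau$ for some $A$ of odd size;
\item[$(T3)$] $|\hE[f_sf_tf_A\Omega_{st}]|>\tau$ for some $A$ of even size.
\end{itemize}
These tests take $np^{O(\lambda)}$ further operations. The exponent does not depend on $d_0$ or on how weak the experts are.

\begin{theorem}\label{thm:gen}
Assume $(B)$ and $d_0\ge4$, with no other condition on the graph. If $n\ge n(\gamma_4)$, then with probability at least $1-\delta$ the set of flagged nodes is exactly $\N_0$.
\end{theorem}

\section{Predicting step}

On the graphs of \cite{ZC}, the matrix $\tilde\theta$ and the weights of the Bayes classifier can be estimated without EM. Let $\widehat\N_0$ be the set given by Theorem \ref{thm:rec}(a). For a pair with an endpoint $s\notin\widehat\N_0$, put $\hat\theta_{st}=\hat\theta_{ts}=W_{st}$, choosing either endpoint if both qualify. For $s,t\in\widehat\N_0$, put
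\[
\hat\theta_{st}=T_{st}(V,0),\qquad\text{where } V_s=\Pi\big((W_{ls}\mathbf 1\{l\notin\widehat\N_0\})_{l\ne s}\big).
\]
For experts, (\ref{eq:tilde}) and $(G3)$ give $\tanh\tilde\theta_{st}=\tanh a_s\tanh a_t$. This is the rank-one structure exploited in \cite{PSNK}. For distinct experts $s,t,l$ it yields
\begin{equation}\label{eq:trip}
\tanh^2a_s=\frac{\tanh\tilde\theta_{st}\,\tanh\tilde\theta_{sl}}{\tanh\tilde\theta_{tl}} .
\end{equation}

\begin{proposition}\label{prop:pred}
Under the assumptions of Theorem \ref{thm:rec}(a), with probability at least $1-\delta$,
\[
\max_{s\ne t}|\hat\theta_{st}-\tilde\theta_{st}|\le e^{O(\lambda)}\eps .
\]
Moreover, $\sgn\hat\theta_{st}=\sgn(a_sa_t)$ for all expert pairs, and substituting $\hat\theta$ in (\ref{eq:trip}) estimates each $|a_s|$, $s\in\N_0$, with relative error $e^{O(\lambda)}\eps/\gamma_2$. If $n\ge n(\tilde\theta_{\min})$, the sign of every nonzero $\tilde\theta_{st}$ is recovered.
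\end{proposition}

This determines the weights up to one common sign, which no method can identify from $f$ alone. It also gives the partition of the experts used in the augmented majority vote of \cite{ZC}.

\section{Lower bounds}

Say that an estimator \emph{succeeds} on a class of models if it returns $\N_0$ with probability at least $3/4$ under each of them. Its running time is unrestricted.

\begin{theorem}\label{thm:low}
Let $p\ge20$, and consider models satisfying $(B)$.
\begin{itemize}
\item[(a)] Let $0<\gamma\le\beta^2$. Success on the models with $(G1)$, $(G3)$ and $\gamma_2\ge\gamma$ requires
$n\ge\frac13\gamma^{-2}\log(\lfloor p/3\rfloor/4)$.
\item[(b)] Let $\Delta\ge3$ and $0<\gamma\le\beta^4$. Success on the models with $d_0\ge4$ and $\gamma_4\ge\gamma$ requires
$n\ge\frac14\gamma^{-2}\log(\lfloor p/4\rfloor/4)$.
\item[(c)] Let $\Delta\ge2$ and $0<a\le\beta$. For every $n$, no estimator succeeds on the models with $d_0=3$ and all expert couplings equal to $a$.
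\item[(d)] Let $\Delta=1$ and $0<\gamma\le1$. Success on the class in (a) requires $n\ge e^{2\lambda}/2$.
\end{itemize}
\end{theorem}

For fixed $\lambda$ and expert couplings of magnitude at least $\alpha$, the minimax sample size is therefore of order $\alpha^{-4}\log p$ on the graphs of \cite{ZC}. On arbitrary graphs with $d_0\ge4$ and $\Delta\ge3$ it is of order $\alpha^{-8}\log p$. Both statements are worst-case over $d_0$. Part (d) shows that an exponential factor in $\lambda$ cannot be avoided in general. We have not optimized the constant in its exponent, which is large.

\appendix
\section{Appendix}

\subsection{Preliminaries}

We write $X\lesssim Y$ if $X\le e^{c\lambda}Y$ for an absolute constant $c$. Since $\beta\le\lambda$ and $\lambda\ge1$, this absorbs constants and positive powers of $\beta$ and $\lambda$. It does not absorb $\Delta$. The hypothesis $n\ge n(\gamma)$ gives $\eps\le e^{-c\lambda}\gamma$ with $c$ as large as we wish, which we write as $\eps\ll\gamma$. For a function $q$ on the cube, $\|q\|$ is the sum of the absolute coefficients of its multilinear expansion. This norm is submultiplicative and bounds $\max|q|$.

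\paragraph{Removing a pair.}
Given $f_0$, the law of $f_0f$ depends on neither $f_0$ nor $\theta_0$. Hence the expectation of an even function of $f$ does not depend on $\theta_0$. All our statistics average even functions, so we compute their expectations under the model with $\theta_0=0$, denoted $P_0$.

For a pair $s\ne t$, let $\nu=\nu_{st}$ be the Ising law of $(x,y)$ obtained from $P_0$ by deleting the nodes $s,t$ and their edges, with $y$ the hidden spin. It is invariant under $(x,y)\mapsto(-x,-y)$, and
\begin{equation}\label{eq:factor}
P_0(y,f_s,f_t,x)=c_{st}\,\nu(x,y)\exp\{J_{st}f_sf_t+f_s(J_s\cdot x+a_sy)+f_t(J_t\cdot x+a_ty)\}.
\end{equation}
The exponent has magnitude at most $4\lambda$. Thus $1\lesssim c_{st}\lesssim1$, and $\nu$ is within a factor $e^{8\lambda}$ of the marginal of $P_0$ on $(x,y)$. Define
\[
\Lambda(u,c)=\log\E_\nu e^{u\cdot x+cy}=\log\E_\nu\cosh(u\cdot x+cy),\qquad H_r(u,c)=\min_{\|v\|_1\le r}\Lambda(u+v,c).
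\]
Both functions are even, convex and $1$-Lipschitz in $c$, and
\begin{equation}\label{eq:range}
0\le H_r(z)\le\Lambda(z)\le\|z\|_1^2/2,\qquad\Lambda(0,c)=\log\cosh c.
\end{equation}
Setting $f_s=\sigma f_t$ in (\ref{eq:factor}) and summing over $f_t$ gives
\begin{equation}\label{eq:F}
F^\sigma_{st}(w)=\log(2c_{st})+\sigma J_{st}+\Lambda(J_t+\sigma J_s-w,\ a_t+\sigma a_s).
\end{equation}
Put $u_s=J_s-W_s$ and $z_s=(u_s,a_s)$, and define $u_t,z_t$ likewise. The population version of $T_{st}(W,r)$ is then $J_{st}+K_{st}(W,r)$, where
\[
K_{st}(W,r)=\tfrac12\{H_r(z_t+z_s)-H_r(z_t-z_s)\}=K_{ts}(W,r).
\]

\paragraph{Sampling error.}
Let $\zeta=\sqrt{2\log(4p/\delta)/n}$. By Hoeffding's inequality, the event
\[
\mathcal E=\big\{|\hE f_A-\E f_A|\le|A|\zeta\ \text{ for all }A\subseteq\{1,\dots,p\}\big\}
\]
fails with probability at most $\sum_{j\ge1}2p^j(\delta/4p)^j\le\delta$. All our upper bounds are deterministic on $\mathcal E$. If $q$ has degree at most two, expanding $e^q$ gives
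\[
|(\hE-\E)f_Ae^q|\le\zeta\sum_{j\ge0}(|A|+2j)\frac{\|q\|^j}{j!}=\zeta\,(|A|+2\|q\|)\,e^{\|q\|}.
\]
We apply this with $\|q\|\le2\lambda+R$ and $\mathbf 1\{f_sf_t=\sigma\}=(1+\sigma f_sf_t)/2$. The expectation inside $F^\sigma_{st}$ is $\gtrsim1$ by (\ref{eq:F}). So for $C_3$ large and $\eps\le1$, including the optimization error,
\begin{equation}\label{eq:unif}
|T_{st}(W,r)-J_{st}-K_{st}(W,r)|\le\eps
\end{equation}
for all pairs, all $r\le R$ and all $W$ whose rows have $\ell_1$ norm at most $\lambda$. For the same $W$, the averages in $(T2)$ and $(T3)$ are within $\eps$ of their population values. These bounds are uniform, so $W$ may depend on the data.

\paragraph{Two elementary facts.}
\begin{itemize}
\item[(F1)] A convex function with values in $[0,h]$ on a norm ball of radius $\rho_1$ is $h/(\rho_1-\rho_0)$-Lipschitz on the concentric ball of radius $\rho_0<\rho_1$.
\item[(F2)] If $\|w-J_s\|_\infty\le\kappa$, then $\|\Pi w-J_s\|_\infty\le2\kappa$ and $\|\Pi w-J_s\|_1\le3\Delta\kappa$.
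\end{itemize}
For (F1), extend the segment between two points by length $\rho_1-\rho_0$ and use monotonicity of slopes. For (F2), each retained coordinate has error at most $\kappa$. If a coordinate $l$ in the support of $J_s$ is dropped, then a coordinate outside the support is retained. Hence $|w_l|\le\kappa$ and $|J_{sl}|\le2\kappa$.

\subsection{Proof for Theorem \ref{thm:pop}}
\begin{proof}
Let $g(c)=\inf_u\Lambda(u,c)$. By (\ref{eq:F}), $\theta^\circ_{st}-J_{st}=\frac12\{g(a_t+a_s)-g(a_t-a_s)\}$. The function $g$ is even and convex, and $g(0)=0$. For $c\ne0$,
\[
g(c)\ge\log\big(1+\tfrac12c^2\,\E_\nu\Var_\nu(y\mid x)\big)>0.
\]
So $g$ is strictly increasing in $|c|$, and $|a_t+a_s|-|a_t-a_s|$ has the sign of $a_sa_t$.
\end{proof}

\subsection{Proof for Lemma \ref{lem:key}}
\begin{proof}
\emph{Step 1: the iteration contracts.}
Put $b=\min(\beta,1)$, so that $1\le\Delta b\le\lambda$. If $\|u\|_1\le R$, then $0\le H_R(u,c)\le\log\cosh c$. By (F1), for $|c|\le2\beta$ the function $H_R(\cdot,c)$ is Lipschitz on $\{\|u\|_1\le4\lambda\}$ with constant $2\beta/(R-4\lambda)\le1/(6\Delta)$.

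Let $L$ be the least common Lipschitz constant of the functions $H_R(u,\cdot)$ on $[-2\beta,2\beta]$, over all pairs of nodes and all $\|u\|_1\le4\lambda$. Applying (F1) on $[-3\beta,3\beta]$ gives
\begin{equation}\label{eq:L}
L\le\beta^{-1}\sup\{H_R(u,c):\text{all pairs},\ \|u\|_1\le4\lambda,\ |c|\le3\beta\}.
\end{equation}
In particular $L\le9\beta/2$. Since also $L\le1$, we have $L\le5b$.

For any iterate, let $\omega_s=\|J_s-W_s\|_1\le2\lambda$ be the error of the full row. The two Lipschitz bounds and (\ref{eq:unif}) give
\[
|T_{st}(W,R)-J_{st}|\le\eps+L|a_s|+\omega_s/(6\Delta).
\]
By (F2), the error of the next iterate is at most $3\Delta(\eps+L|a_s|)+\omega_s/2$. The initial error is at most $\lambda$, so the last two iterates satisfy
\begin{equation}\label{eq:omega}
\omega_s\le7\Delta\eps+6\Delta L|a_s|.
\end{equation}
Let $a_{\min}=\min_{s\in\N_0}|a_s|$. Since $\Delta\gamma_2\le\lambda a_{\min}$, the condition $\eps\ll\gamma_2$ gives $7\Delta\eps\le a_{\min}/4$. Put $M=31\Delta b$, so that $M\le31\lambda$ and $M\beta\le31\lambda$. The output then satisfies
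\begin{equation}\label{eq:pilot}
\begin{aligned}
&\omega_s\le M|a_s|&&\text{if }s\in\N_0,\\
&\omega_s\le7\Delta\eps\le\beta/4\ \text{ and }\ \|J_s-W_s\|_\infty\le5\eps&&\text{if }s\notin\N_0.
\end{aligned}
\end{equation}
The last bound comes from applying (F2) to the final update.

\emph{Step 2: proof of (i).}
By the symmetry of $K$ we may assume $a_s=0$. By (\ref{eq:pilot}), the points $z_t\pm z_s$ have $\ell_1$ norm at most $\rho=(M+2)\beta$. By (\ref{eq:range}) and (F1) with outer radius $2\rho$, every $H_r$ is $2\rho$-Lipschitz on this ball. Hence
\[
|K_{st}(W,r)|\le2\rho\,\omega_s\le14(M+2)\lambda\eps\lesssim\eps.
\]
With (\ref{eq:unif}), this proves (i) for $C_1$ large.

For (ii), it suffices to find $r\in\Rc$ with $\sigma K_{st}(W,r)\gtrsim|a_sa_t|$, where $\sigma=\sgn(a_sa_t)$. The statement then follows from (\ref{eq:unif}) and $\eps\ll\gamma_2$. Assume $|a_s|\le|a_t|$ and put $z_\pm=z_t\pm\sigma z_s$, so that
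\[
2\sigma K_{st}(W,r)=H_r(z_+)-H_r(z_-).
\]
We distinguish two cases according to the size of $L$.

\emph{Step 3: proof of (ii) when $24\Delta L\le1$.}
By (\ref{eq:omega}), every expert $l$ has $\omega_l\le|a_l|/2$. For $l\in\{s,t\}$, the variable $Z_l=u_l\cdot x+a_ly$ therefore has the sign of $a_ly$, and $|a_l|/2\le|Z_l|\le3|a_l|/2$. Hence
\[
e^{\Lambda(z_+)}-e^{\Lambda(z_-)}=2\sigma\,\E_\nu[\sinh Z_s\sinh Z_t]\ge|a_sa_t|/2.
\]
Since $\Lambda(z_+)\le3\beta$, the radius $r=0$ works.

\emph{Step 4: proof of (ii) when $24\Delta L>1$.}
We first show that in this case $y$ has no good linear predictor of moderate norm:
\begin{equation}\label{eq:nopred}
\E_\nu(y-\ell\cdot x)^2\gtrsim1\qquad\text{whenever }\|\ell\|_1\le5M.
\end{equation}
Call the left side $\eta$, and extend $\ell$ by zeros to $\mathbb R^p$. By (\ref{eq:factor}), $\E_{P_0}(f_0-\ell\cdot f)^2\lesssim\eta$. Given all other spins, each $f_l$ has variance at least $\cosh^{-2}(2\lambda)$, so $\ell_l^2\lesssim\eta$ for every $l$. Now take any pair $s',t'$, and delete these two coordinates of $\ell$ to get $\ell'$. The last two bounds and (\ref{eq:factor}) show that $\E_{\nu_{s't'}}(y-\ell'\cdot x)^2\lesssim\eta$. For $\|u\|_1\le4\lambda$ and $|c|\le3\beta$, the vector $v=-c\ell'-u$ has norm at most $15M\beta+4\lambda\le R$. So for the pair $s',t'$,
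\[
H_R(u,c)\le\log\E_{\nu_{s't'}}\cosh\big(c(y-\ell'\cdot x)\big)\lesssim\beta^2\eta,
\]
because the argument of $\cosh$ is $O(\lambda)$. By (\ref{eq:L}), $1<24\Delta L\lesssim\Delta\beta\eta\lesssim\eta$. This proves (\ref{eq:nopred}).

Let $c=|a_s|+|a_t|$. Since $\eps\le2Mc\le R$, there is $r\in\Rc$ with $2Mc\le r\le4Mc$. Let $v$ attain the minimum in $H_r(z_+)$, and put $z^*=z_++(v,0)$. The last coordinate of $z^*$ is $\pm c$, and its other coordinates have total norm at most $5Mc$. By (\ref{eq:nopred}), $\cosh z\ge1+z^2/2$ and $c\le2\lambda$,
\[
H_r(z_+)=\Lambda(z^*)\gtrsim c^2.
\]
Put $\varrho=(|a_t|-|a_s|)/c\in[0,1)$. The last coordinate of $\varrho z^*-z_-$ is zero. Its other coordinates form the vector $\varrho v-(1-\varrho)u_t+(1+\varrho)\sigma u_s$. Since $(1+\varrho)|a_s|=(1-\varrho)|a_t|$, this vector has norm at most
\[
\varrho r+2(1-\varrho)M|a_t|\le r.
\]
Hence $H_r(z_-)\le\Lambda(\varrho z^*)\le\varrho\Lambda(z^*)$, by convexity and $\Lambda(0)=0$. It follows that
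\[
2\sigma K_{st}(W,r)\ge(1-\varrho)\Lambda(z^*)\gtrsim\frac{2|a_s|}{c}\,c^2\ge|a_sa_t|.\qedhere
\]
\end{proof}

\subsection{Proof for Theorems \ref{thm:nbhd} and \ref{thm:rec}}
\begin{proof}
Since $0\le(\log\cosh)''\le1$, under $(G3)$ every expert pair has $0<|\tilde\theta_{st}|\le|a_sa_t|$. Thus $\tilde\theta_{\min}\le\gamma_2$, and Lemma \ref{lem:key} applies in both theorems. Every expert pair with $J_{st}=0$ is selected. A pair containing a non-expert is rejected if $J_{st}=0$ and selected if $|J_{st}|\ge2\tau$. Since $n\ge n(\tilde\theta_{\min})$ gives $2\tau\le\tilde\theta_{\min}$, Theorem \ref{thm:nbhd} follows.

Under $(G1)$ and $(G3)$, each expert has $|\widehat\N_s|\ge d_0-1$ and each non-expert has $|\widehat\N_s|\le d_0-2$. So $\hat d=d_0$, which proves Theorem \ref{thm:rec}(a). In (b), each expert has $|\widehat\N_s|\ge d_0-1-\Delta>\Delta$, while each non-expert has $|\widehat\N_s|\le\Delta$.
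\end{proof}

\subsection{Proof for Theorem \ref{thm:gen}}

We need an anti-concentration bound. Such bounds are due to Dagan et al.\ \cite{DDDK} for linear forms and to Diakonikolas et al.\ \cite{DKSS} for quadratic forms, and the two-copy argument below is taken from \cite{DKSS}. We include a proof to track the dependence on $\lambda$.

\begin{lemma}\label{lem:anti}
Let $x$ follow an Ising model with couplings $B_{lm}$ and fields $h_l$ such that $|h_l|+\sum_m|B_{lm}|=O(\lambda)$ for all $l$. Then for every vector $u$,
\[
\E(u\cdot x)^2\gtrsim\sum_lu_l^2,\qquad\Var\big((u\cdot x)^2\big)\gtrsim\sum_{l\ne m}u_l^2u_m^2.
\]
\end{lemma}
\begin{proof}
Let $e_l=x_l-\tanh(h_l+B_l\cdot x)$. It is orthogonal to every function that does not involve $x_l$. Also $\E e_l^2\le1$ and $\E e_lx_l\gtrsim1$. For $m\ne l$, replacing $x_l$ by zero changes $e_m$ by at most $|B_{lm}|$, so $|\E e_le_m|\le|B_{lm}|$. Thus $\E(u\cdot e)^2\lesssim\|u\|_2^2$ and $\E(u\cdot e)(u\cdot x)\gtrsim\|u\|_2^2$. The Cauchy--Schwarz inequality gives the first bound.

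Let $x'$ be an independent copy of $x$, and let $S=\{l:x_l\ne x'_l\}$. In the joint density of $(x,x')$, the terms between $S$ and $S^c$ cancel. So given $S$, the vectors $x_S$ and $x_{S^c}$ are independent Ising models with couplings $2B$ and with fields $0$ and $2h$ respectively. By the first bound,
\[
\Var\big((u\cdot x)^2\big)=8\,\E\big[(u_S\cdot x_S)^2(u_{S^c}\cdot x_{S^c})^2\big]\gtrsim\sum_{l\ne m}u_l^2u_m^2\,P(l\in S,\ m\notin S).
\]
Every value of $(x_l,x_m)$ has probability $\gtrsim1$, so each probability in this sum is $\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Since $\gamma_4\le\lambda^2\gamma_2$, we have $\eps\ll\gamma_2$. So the conclusions of Lemma \ref{lem:key} and (\ref{eq:pilot}) hold on $\mathcal E$. No implied constant below depends on $D$.

For a pair $s\ne t$, put $U=J_{st}-W_{st}$. For $l\in\{s,t\}$, put $X_l=u_l\cdot x$ and $Z_l=X_l+a_ly$. Then $|U|,|X_l|\le2\lambda$ and $|Z_l|\le3\lambda$. Define
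\begin{align*}
\Psi_1&=\cosh U\sinh Z_s\cosh Z_t+\sinh U\cosh Z_s\sinh Z_t,\\
\Psi_2&=\cosh U\sinh Z_s\sinh Z_t+\sinh U\cosh Z_s\cosh Z_t.
\end{align*}
Summing (\ref{eq:factor}) over $f_s,f_t$ shows that the population values in $(T2)$ and $(T3)$ are
\begin{equation}\label{eq:tests}
4c_{st}\E_\nu[\Psi_1x_A]\quad\text{and}\quad4c_{st}\E_\nu[\Psi_2x_A],\qquad x_A=\prod_{l\in A}x_l.
\end{equation}

\emph{Step 1: non-experts are not flagged.}
If $a_s=0$, then (\ref{eq:pilot}) gives $|Z_s|\le7\Delta\eps$, $|U|\le5\eps$ and $|Z_t|\lesssim\beta$. So $|\Psi_1|\lesssim\Delta\eps$ and $|\Psi_2|\lesssim\Delta\beta\eps+\eps\lesssim\eps$. For $C_1$ large, neither $(T2)$ nor $(T3)$ holds. Also $|T_{st}(W,r)-W_{st}|\le\tau/2+5\eps\le\tau$, which rules out $(T1)$.

For the rest of the proof, suppose that an expert $s$ is not flagged. We will show that $X_s^2$ has both a large and a small variance. Let $t$ minimize $|a_t|$ over $\N_0\setminus\{s\}$. Put
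\[
I=\N_0\setminus\{s,t\},\qquad\pi=\min_{l\ne m\in I}|a_la_m|,\qquad G=X_s^2-\E_\nu X_s^2.
\]
Here $|I|\ge2$ because $d_0\ge4$. We have $\pi\ge a_t^2$ and $|a_sa_t|\pi\ge\gamma_4$.

\emph{Step 2: a lower bound on $\E_\nu G^2$.}
Let $q_l=|J_{sl}-W_{sl}|$ for $l\ne s,t$. At most $2\Delta$ of these numbers are nonzero. Since $(T1)$ does not hold, Lemma \ref{lem:key} gives
\[
q_l\gtrsim|a_sa_l|\quad(l\in I),\qquad q_l\le2\tau\quad(l\notin I).
\]
Let $\mu=\min_{l\in I}q_l\gtrsim\gamma_2$. As $\eps\ll\gamma_4$ and $\Delta\gamma_4\le\Delta\beta^2\gamma_2\lesssim\gamma_2$, we get $\sum_{l\notin I}q_l\le4\Delta\tau\le\mu$. Let $\Sigma=\sum_{l\ne m\in I}q_lq_m$, summed over ordered pairs. Then $\Sigma\ge\mu\sum_{l\in I}q_l\ge\mu^2$, and so
\[
\|G\|\le2\sum_{l\ne m}q_lq_m\le2\Big(\Sigma+2\mu\sum_{l\in I}q_l+\mu^2\Big)\le8\Sigma.
\]
Applying Lemma \ref{lem:anti} conditionally on $y$ gives $\E_\nu G^2\gtrsim\sum_{l\ne m\in I}q_l^2q_m^2$. Each product $q_lq_m$ in this sum is $\gtrsim a_s^2\pi$. Hence
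\begin{equation}\label{eq:Glow}
\E_\nu G^2\gtrsim a_s^2\pi\,\|G\|,\qquad(\E_\nu G^2)^{1/2}\gtrsim a_s^2a_t^2>0.
\end{equation}

\emph{Step 3: consequences of the moment tests.}
The function $\Psi_1$ is odd in $(x,y)$ and $\Psi_2$ is even. So the expectations in (\ref{eq:tests}) vanish when $|A|$ has the parity that is not tested. Since neither $(T2)$ nor $(T3)$ holds, every polynomial $h(x)$ of degree at most $D$ satisfies
\begin{equation}\label{eq:orth}
|\E_\nu\Psi_1h|\lesssim\Delta\eps\|h\|,\qquad|\E_\nu\Psi_2h|\lesssim\eps\|h\|.
\end{equation}
By (\ref{eq:pilot}), $\|X_l\|\lesssim|a_l|$ and $|Z_l|\lesssim|a_l|$ for $l\in\{s,t\}$. Taking $h=1$ in the second bound gives $|\sinh U|\lesssim\eps+|a_sa_t|$. Therefore, pointwise,
\begin{equation}\label{eq:size}
|U|\lesssim|a_sa_t|,\qquad|\Psi_1|\lesssim|a_s|,\qquad|\Psi_2|\lesssim|a_sa_t|.
\end{equation}

\emph{Step 4: eliminating the hidden spin.}
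For $\xi,y\in\{\pm1\}$, let
\[
m_{\xi y}=\sinh(X_s+a_sy+\xi U)\,e^{\xi a_ty}.
\]
The addition formulas give $\Psi_1+\xi\Psi_2=m_{\xi y}e^{\xi X_t}$. Let $\Gamma=m_{++}m_{--}-m_{+-}m_{-+}$, which depends on $x$ only. From $2\sinh(X+c)\sinh(X-c)=\cosh2X-\cosh2c$ we get
\[
\Gamma=\sinh(2a_t)\cosh(2X_s)+\text{constant}.
\]
The function $\cosh(2\sqrt w)-2w$ is nondecreasing on $[0,\infty)$. So the covariance of $\cosh2X_s$ and $X_s^2$ is at least $2\E_\nu G^2$, and
\begin{equation}\label{eq:cov}
|\E_\nu\Gamma G|\ge4|a_t|\,\E_\nu G^2.
\end{equation}
On the other hand, for both values of $y$,
\[
\Gamma=m_{-y}\,(m_{++}-m_{+-})+m_{+y}\,(m_{--}-m_{-+}),
\]
where $m_{\pm y}$ means $m_{\xi y}$ with $\xi=\pm1$. The two differences equal $A_0\cosh X_s+B_0\sinh X_s$ and $-A_0\cosh X_s+B_0\sinh X_s$ respectively, with
\begin{align*}
A_0&=2(\sinh U\cosh a_s\sinh a_t+\cosh U\sinh a_s\cosh a_t),\\
B_0&=2(\cosh U\cosh a_s\sinh a_t+\sinh U\sinh a_s\cosh a_t).
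\end{align*}
By (\ref{eq:size}), $|A_0|\lesssim|a_s|$ and $|B_0|\lesssim|a_t|$. Substituting $m_{\xi y}=(\Psi_1+\xi\Psi_2)e^{-\xi X_t}$ yields $\Gamma=\phi_1\Psi_1+\phi_2\Psi_2$, where
\begin{align*}
\phi_1&=2(A_0\cosh X_s\sinh X_t+B_0\sinh X_s\cosh X_t),\\
\phi_2&=-2(A_0\cosh X_s\cosh X_t+B_0\sinh X_s\sinh X_t).
\end{align*}

\emph{Step 5: polynomial approximation.}
Let $k=D/4$, and take $C_2\ge e^2$. Write $\cosh X=g_0(X^2)$ and $\sinh X=Xg_1(X^2)$, where $g_i(w)=\sum_{j\ge0}w^j/(2j+i)!$. Split each $g_i$ into its head ($j<k$) and its tail ($j\ge k$). On $[0,4\lambda^2]$, each tail is Lipschitz with constant at most
\[
\sum_{j\ge k}\frac{j(2\lambda)^{2j}}{(2j)!}\le\sum_{j\ge k}j\Big(\frac{e\lambda}{j}\Big)^{2j}\le2e^{-k}=:\eta.
\]
In $\cosh X_t$ and $\sinh X_t$, discard the tails. This causes errors of at most $\eta X_t^2$ and $\eta|X_t|^3$. In $\cosh X_s$ and $\sinh X_s$, evaluate the tails at the constant $\E_\nu X_s^2$ in place of $X_s^2$. This causes errors of at most $\eta|G|$ and $\eta|X_s||G|$. It is this factor $|G|$ that lets the degree be independent of $\gamma_4$.

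The resulting polynomials have degree less than $2k$. The substitute for $\cosh X_l$ has norm at most $\cosh2\lambda$, and the substitute for $\sinh X_l$ has norm at most $\|X_l\|\cosh2\lambda\lesssim|a_l|$. Inserting them in $\phi_1,\phi_2$ gives polynomials $\bar\phi_1,\bar\phi_2$ of degree at most $D-2$ such that
\begin{align*}
\|\bar\phi_1\|&\lesssim|a_sa_t|,&|\phi_1-\bar\phi_1|&\lesssim\eta\,|a_sa_t|\,(|G|+a_t^2),\\
\|\bar\phi_2\|&\lesssim|a_s|,&|\phi_2-\bar\phi_2|&\lesssim\eta\,|a_s|\,(|G|+a_t^2).
\end{align*}
Apply (\ref{eq:orth}) with $h=\bar\phi_1G$ and $h=\bar\phi_2G$, and bound the approximation errors using (\ref{eq:size}). With (\ref{eq:cov}), this gives
\[
|a_t|\,\E_\nu G^2\lesssim\big(|a_sa_t|\Delta+|a_s|\big)\eps\|G\|+\eta\,|a_t|\big(a_s^2\,\E_\nu G^2+a_s^2a_t^2\,\E_\nu|G|\big).
\]
By the second bound in (\ref{eq:Glow}) and $|a_s|\le\lambda$, the last term is $\lesssim\eta|a_t|\E_\nu G^2$. For $C_2$ large it can be absorbed into the left side. Since $|a_t|\Delta\le\lambda$, we obtain
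\[
|a_t|\,\E_\nu G^2\lesssim|a_s|\,\eps\,\|G\|.
\]
The first bound in (\ref{eq:Glow}) now gives $\gamma_4\le|a_sa_t|\pi\lesssim\eps$. This contradicts $\eps\ll\gamma_4$, so every expert is flagged.
\end{proof}

\subsection{Proof for Proposition \ref{prop:pred}}
\begin{proof}
On $\mathcal E$ we have $\widehat\N_0=\N_0$. For a pair containing a non-expert, the error is at most $5\eps$ by (\ref{eq:pilot}). For an expert $s$, $(G3)$, (\ref{eq:pilot}) and (F2) give $\|V_s-J_s\|_1\le15\Delta\eps\le\beta$. By (\ref{eq:range}) and (F1), $\Lambda$ is $8\beta$-Lipschitz on the $\ell_1$ ball of radius $4\beta$. So for an expert pair,
\[
\big|K_{st}(V,0)-\tfrac12\{\Lambda(0,a_t+a_s)-\Lambda(0,a_t-a_s)\}\big|\lesssim\beta\Delta\eps\lesssim\eps.
\]
The subtracted quantity is $\tilde\theta_{st}$, and (\ref{eq:unif}) gives the error bound.

For expert pairs, $|\tanh\tilde\theta_{st}|=|\tanh a_s\tanh a_t|\gtrsim\gamma_2$. Hence their signs are correct, and each factor in (\ref{eq:trip}) has relative error $\lesssim\eps/\gamma_2\ll1$. The same relative error bound follows for $\tanh|a_s|$, and then for $|a_s|$ because $|a_s|\le\lambda$. The last claim follows from $\eps\ll\tilde\theta_{\min}$.
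\end{proof}

\subsection{Proof for Theorem \ref{thm:low}}
\begin{proof}
Take $\theta_0=0$ throughout, and let every node not mentioned be isolated. Suppose that $m$ models have distinct expert sets and observed laws $Q_1,\dots,Q_m$ with $\chi^2(Q_j\|Q)\le\kappa$, where $Q$ is uniform. Under $Q^n$, an estimator returns one of these sets, say the $j$th, with probability at most $1/m$. By the Cauchy--Schwarz inequality, it returns that set under $Q_j^n$ with probability at most $\sqrt{(1+\kappa)^n/m}$. Success therefore requires
\begin{equation}\label{eq:lb}
n\ge\kappa^{-1}\log(m/4).
\end{equation}

(a) Let $J=0$, and let the experts be one of $\lfloor p/3\rfloor$ disjoint triples, with couplings $a=\sqrt\gamma$. Then $(G1)$ and $(G3)$ hold. For the triple $\{1,2,3\}$, the density with respect to $Q$ is $1+\tanh^2(a)(f_1f_2+f_1f_3+f_2f_3)$. So (\ref{eq:lb}) applies with $\kappa=3\gamma^2$.

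(b) We use the hidden node to simulate a noisy parity, an idea used for restricted Boltzmann machines in \cite{BKMM}. Let the experts be one of $\lfloor p/4\rfloor$ disjoint quadruples, with couplings $a=\gamma^{1/4}$. By symmetry,
\[
\log\cosh\big(a(f_1+f_2+f_3+f_4)\big)=b_0+b_2\sum_{s<t\le4}f_sf_t+b_4f_1f_2f_3f_4.
\]
The first and fourth derivatives of $\log\cosh$ are bounded in magnitude by $1$ and $2$. Taking finite differences gives $|b_2|\le a\le\beta$ and $|b_4|\le2a^4=2\gamma$. Put $J_{st}=-b_2$ inside the quadruple. The density with respect to $Q$ is then $1+\tanh(b_4)f_1f_2f_3f_4$. So (\ref{eq:lb}) applies with $\kappa=4\gamma^2$.

(c) Take any three experts with couplings $a$, and join each pair by $J_{st}=-\frac14\log(\cosh3a/\cosh a)$, which has magnitude at most $a/2$. By (\ref{eq:three}), $f$ is uniform whichever triple was chosen.

(d) Here $\beta=\lambda\ge1$. Let $J_{15}=\lambda$ be the only observed edge, and let the experts have couplings $1$. Compare $\N_0=\{1,2,3,4\}$ with $\N_0=\{2,3,4,5\}$. Both models satisfy $(G1)$ and $(G3)$. In both, $P(f_1\ne f_5)=1/(1+e^{2\lambda})$, and their observed laws agree given $f_1=f_5$. The total variation distance between the laws of the two samples is thus at most $ne^{-2\lambda}$. Success requires it to be at least $1/2$.
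\end{proof}

\end{document}
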